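# Certifying a sparse Transductive Support Vector Machine: an exponent quadratic in the number of support vectors

Claude

*Autonomous unpublished manuscript*

Sparsity is a natural resource for solving non convex learning problems. For the Transductive Support Vector Machine (*TSVM*), it has been proposed that the global optimum can be computed in time exponential only in its number of support vectors. In this paper we determine how much sparsity can give. We consider linear or quadratic losses, data in the unit ball of arbitrary dimension, a fixed weight on the unlabelled points and an arbitrary weight on the labelled ones. If the optimum has $k\ge1$ support vectors among $u$ unlabelled points, best-first branch and bound stops after $u^{O(k^2)}$ *SVM* computations. For every large $k$ we construct instances with at most $k+2$ support vectors in total, on which every branch and bound method with *SVM* bounds needs $u^{\Omega(k^2)}$ nodes. On them, no sample whose size depends only on $k$ is free of violators. For arbitrary deterministic exact algorithms, time $T(k)\,u^{o(k^2)}$ times a polynomial is possible if and only if FPT = W[P]. When $k$ is promised in advance, the best exponent is instead $\Theta(k)$, unless FPT = W[P]. The lower bounds use the linear kernel and a large total weight on the labelled points.

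**Keywords:** Transduction, Support Vector Machine, Branch and Bound, Violator Spaces, Parameterized Complexity

## 1. Introduction

In machine learning, a *TSVM* looks for a large margin classifier on labelled and unlabelled data together. The problem is not convex. Exact methods search the labellings by integer programming (Bennett and Demiriz, 1998), by branch and bound with *SVM* bounds (Chapelle, Sindhwani, and Keerthi, 2006), or with semidefinite bounds (Piccialli, Schwiddessen, and Sudoso, 2023). For the unsupervised hard margin problem on $n$ points, Karnin et al. (2012) proved NP-hardness. They also gave algorithms running in time $n^{O(d)}$ in dimension $d$ and $n^{O(1/\theta^2)}$ for margin $\theta$.

For the convex *SVM*, Balcázar et al. (2008) exploited the sampling method of Clarkson (1995), which applies to all violator spaces (Gärtner et al., 2008). Esposito and Martin (2014) carried this approach over to *TSVM*. They solve small samples exactly, and stop when no remaining point falls inside the margin. They argue that the cost is exponential only in the number of support vectors of the optimal solution. This argument identifies the points that *describe* the optimum with the points needed to *exclude its competitors*.

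In this paper we show that these two tasks have different costs. Let the optimum have $k$ support vectors among $u$ unlabelled points. Let the data lie in the unit ball, and fix the weight $C^*$ of the unlabelled points. We prove three results.

- **An unconditional lower bound** (Proposition 4.1). For $k\geq100/C^*$ there are instances with at most $k+2$ support vectors and arbitrarily large combinatorial dimension. Every branch and bound tree with *SVM* bounds has $u^{\Omega(k^2)}$ leaves on them.
- **A matching upper bound** (Proposition 5.1). Branch and bound in best-first order always finishes within $u^{O(1+k^2)}$ nodes, without knowing $k$.
- **An equivalence for all algorithms** (Theorem 5.3). An exact algorithm with running time $T(k)\,u^{o(k^2)}$ times a polynomial exists if and only if FPT = W[P]. In that case the factor $u^{o(k^2)}$ can be removed altogether. If $k$ is promised, the same holds with $o(k)$ in place of $o(k^2)$, and exponent $k$ is attainable.

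The lower bounds use the linear kernel in unbounded dimension. They also use either a large weight $C$ on the labelled points or many labelled support vectors. To our knowledge they are the first lower bounds for *TSVM* in terms of the number of support vectors. They do not use the Exponential Time Hypothesis, whose refutation has recently been reported (see Kundu et al., 2026).

The square has a geometric origin. Together, $k$ aligned support vectors can pull the classifier a distance of order $k$, at a cost of order $k^2$. With the same budget, a competitor can make order $k^2$ orthogonal moves of constant length, each chosen among many.

## 2. Fixed-parameter algorithms and circuits

Details and proofs of the following facts can be found in (Flum and Grohe, 2006). A problem with input $I$ and parameter $\kappa$ is in FPT if it can be solved in time $T(\kappa)|I|^{O(1)}$ with $T$ computable. Here $|I|$ is the bit length. If its positive instances are exactly those with a witness of $O(\kappa\log|I|)$ bits that can be checked in polynomial time, then it is in W[P]. Deciding whether a Boolean circuit accepts an input with exactly $\kappa$ ones is W[P]-complete. Deciding whether a graph has a $\kappa$-clique is W[1]-complete, and FPT $\subseteq$ W[1] $\subseteq$ W[P].

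**Definition 1:** A *selection circuit* $\Gamma$ has binary AND and OR gates, at least one in all, and inputs indexed by $(i,j)\in[t]\times[N]$. For $\sigma\in[N]^t$, we write $\Gamma(\sigma)$ for its output when exactly the inputs $(i,\sigma(i))$ are true. A *zero* of $\Gamma$ is a $\sigma$ with $\Gamma(\sigma)=0$.

The next lemma is a standard regrouping of input bits (Abrahamson, Downey, and Fellows, 1995; Chen et al., 2006).

**Lemma 2.1:** *Let a Boolean circuit of size $n\ge2$ and integers $1\le\kappa\le\min(n,t)$ be given. In time polynomial in $n$ and $t$ one can build a selection circuit, with $2\le N\le 2(2n)^{\kappa/t}$, that has a zero if and only if the given circuit accepts an input with exactly $\kappa$ ones. The same holds for $\kappa$-cliques in a graph with $n$ vertices, and then the depth is $O(\log n)$.*

*Proof.* Encode $\kappa$ positions by $n'=\kappa\lceil\log_2n\rceil$ bits. A circuit of polynomial size on these bits outputs 0 exactly when they encode a solution. For cliques it tests all pairs against the edge list, in depth $O(\log n)$. Push its negations to the inputs by De Morgan's laws. Put $N=2^{\lceil n'/t\rceil}$ and let $\sigma(i)$ encode the $i$-th group of $\log_2N$ bits. Each bit, and each negated bit, is then an OR of $N/2$ inputs $(i,j)$. $\square$

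## 3. Transductive Support Vector Machines

An instance $I$ has labelled points $(x_i,y_i)$, $i\in\mathcal L$, with both classes present, and $u\ge2$ unlabelled points $x_j$, $j\in\mathcal U$. The points are rational vectors of norm at most one. Repeated points are allowed and are listed separately. Let $\ell(z)=\max(0,1-z)^p$ with $p\in\{1,2\}$. After eliminating the slacks and the unknown labels, the problem is to minimize

$$F(f)=\tfrac12\|w\|^2+C\sum_{i\in\mathcal L}\ell(y_if(x_i))+C^*\sum_{j\in\mathcal U}\ell(|f(x_j)|)\tag{1}$$

over classifiers $f(x)=\langle w,x\rangle+b$, where $C,C^*>0$ are rational. We write $F^*$ for the minimum.

The *support vectors* of $f$ are the labelled points with $y_if(x_i)\le1$ and the unlabelled points with $|f(x_j)|\le1$. Let $k(I)$ be the least number of unlabelled support vectors of an optimal classifier.

For a partial labelling $y$ of $\mathcal U$, let $J_y$ be the convex *SVM* objective on $\mathcal L$ and on the points labelled by $y$, the latter with weight $C^*$. Put $V(y)=\min J_y$, and let $V_0$ be the value of the empty labelling. Extending $y$ cannot decrease $V(y)$, and the least value of a complete labelling is $F^*$. Convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan, 1980). We fix a deterministic solver and call $f_y$ the minimizer of $J_y$ that it returns.

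**Definition 2:** An *exact algorithm* returns a minimizer of (1) on every instance. A *promise algorithm* also receives an integer $k$, and must succeed within its time bound only when $k(I)\le k$. Both are deterministic unless stated otherwise.

**Definition 3:** A *convex certificate* is a finite family of pairs $(S,H)$ such that:

- the sets $S$ are convex and cover the space of classifiers;
- each $H$ is a convex function on $S$ with $F^*\le\frac12\|w\|^2+H(f)\le F(f)$ for all $f\in S$.

The leaves of a finished branch and bound tree with bounds $V(y)$ form a convex certificate, whatever the branching rule. For a leaf $y$, let $S$ be defined by $y_jf(x_j)\ge0$ on the points labelled by $y$, and let $H=J_y-\frac12\|w\|^2$. The definition also allows branching on arbitrary linear inequalities, and any convex underestimate of the total loss. It does not cover bounds that convexify the loss and the regularizer jointly, such as semidefinite ones.

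### 3.1. Critical analysis of the sparsity property

Sparsity makes the optimum easy to describe.

**Observation 1:** *There is a promise algorithm with running time $(2u+1)^k|I|^{O(1)}$.*

*Proof.* Let $f$ be optimal, and let $y$ give its signs on its unlabelled support vectors. Near $f$ we have $J_y\ge F$, with equality at $f$. So $f$ is a local, hence global, minimizer of $J_y$. All minimizers of $J_y$ have the same $w$. It is therefore enough to try every labelling of at most $k$ points, compute $w$, minimize (1) over the single variable $b$, and keep the best result. $\square$

Without the promise, this procedure cannot tell whether a denser solution is better. What sparsity does guarantee is that the optimal value is close to the supervised one.

**Observation 2:** *With $A=pC^*k(I)$ we have $F^*-V_0\le3A+2A^2$.*

*Proof.* Let $f$ be optimal with $k(I)$ unlabelled support vectors, and label $\mathcal U$ by its signs. Then $f$ solves the resulting *SVM*. The dual maximizes

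$$\mathcal W(\alpha)=\sum\alpha_i-\tfrac12\Big\|\sum\alpha_iy_ix_i\Big\|^2-\psi(\alpha)\quad\text{subject to}\quad\alpha\ge0,\ \ \sum\alpha_iy_i=0 .$$

Write $C_i$ for the weight of point $i$. For $p=1$ we have $\psi=0$ and the further constraints $\alpha_i\le C_i$. For $p=2$ we have $\psi=\sum\alpha_i^2/(4C_i)$.

Let $\alpha$ be optimal and let $\xi_i$ be the slacks of $f$. The *KKT* conditions give $w=\sum\alpha_iy_ix_i$, and $y_if(x_i)=1-\xi_i$ whenever $\alpha_i>0$. For $p=2$ they also give $\alpha_i=2C_i\xi_i$. Unlabelled slacks are at most one, so the unlabelled multipliers sum to at most $A$. Let $a$ be the sum of the multipliers in either class. Then $\sum\alpha_i\xi_i=2a-\|w\|^2\le2a$.

Let $A_+$ and $A_-$ be the sums of the unlabelled multipliers in the two classes, say $A_+\ge A_-$. Put $\lambda=(A_+-A_-)/(a-A_-)$, or $\lambda=0$ if $A_+=A_-$. Since $A_+\le a$, we have $\lambda\le1$ and $\lambda a\le A_+$. Define $\omega_i=\alpha_i$ on unlabelled points, $\omega_i=\lambda\alpha_i$ on negative labelled points, and $\omega_i=0$ otherwise.

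The vector $\omega$ sums to $A_+$ in each class. Hence $\alpha-\omega$ is feasible for the supervised dual. With $v=\sum\omega_iy_ix_i$ we have $\|v\|\le2A$ and $\langle w,v\rangle=\sum\omega_i(1-\xi_i)$. As $\psi(\alpha-\omega)\le\psi(\alpha)$,

$$F^*-V_0\le\mathcal W(\alpha)-\mathcal W(\alpha-\omega)\le\sum\omega_i\xi_i+\tfrac12\|v\|^2\le A+2\lambda a+2A^2\le3A+2A^2.\qquad\square$$

## 4. Hard instances for *TSVM*

In this section we show that competitors can use this quadratic budget in full, up to a constant factor. Fix $p$, $C^*$ and an integer $k$ with $C^*k\ge100$. The construction determines an integer $t$ with

$$(C^*k)^2/1152\le t\le(C^*k)^2$$

and a number $c_0$. Both depend only on $p,C^*,k$, and $c_0$ is polynomially bounded in $k,C^*,1/C^*$.

**Proposition 4.1:** *For every $N\ge2$ there is an instance with $t+2$ labelled points, $N\le u\le c_0N^3$ unlabelled points and $C$ polynomially bounded in $N$, such that:*

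1. *every optimal classifier has exactly $k$ unlabelled and at most two labelled support vectors;*
2. *every convex certificate has at least $N^t\ge(u/c_0)^{(C^*k)^2/3456}$ members;*
3. *for every $\mathcal R\subseteq\mathcal U$ with $|\mathcal R|<tN$, the optimal value on $\mathcal L\cup\mathcal R$ is smaller than $F^*$.*

If the solution on a sample has no violators, its value is $F^*$. By item 3, the stopping rule of Esposito and Martin (2014) is therefore never met by samples of fewer than $tN$ points. Likewise, every basis of the whole set has at least $tN$ elements. Here $N$ is arbitrary while $k$ stays fixed.

**Proposition 4.2:** *Let $\Gamma$ be a selection circuit on $[t]\times[N]$, $N\ge2$, with $m$ gates and depth $D$. One can build an instance with $u\le c_0N^3$ and a distinguished point $x^\circ$, such that every optimal $f$ satisfies the following.*

1. *If $\Gamma$ has no zero, then $f(x^\circ)>0$, and $f$ has exactly $k$ unlabelled and at most two labelled support vectors.*
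2. *If $\Gamma$ has a zero, then $f(x^\circ)<0$, and $f$ has at most $t\lceil16/C^*\rceil$ unlabelled support vectors.*

*The construction takes time polynomial in $k,N,m,C^*,1/C^*$ and the bit length of $C^*$. The weight $C$ may be any number above a threshold that is polynomial in $k,N,m,C^*,1/C^*$ and $2^D$.*

In order to prove the propositions we first build an auxiliary problem. Put $\mu=C^*/4$ and $K=\mu k\ge25$. The problem is to minimize

$$\Phi(z)=\tfrac12\|z\|^2+\mu\sum_{h\in\mathcal H}\ell(|h(z)|)\quad\text{over}\quad P=\{z:g(z)\ge0\text{ for all }g\in\mathcal G\},$$

where $\mathcal H$ and $\mathcal G$ are lists of affine functions. Afterwards we turn $\mathcal H$ into unlabelled points and $\mathcal G$ into labelled ones.

### 4.1. Switches

Put $\gamma=1/(8N)\le1/16$, and let $M$ be an integer chosen below. A *switch* on a real variable $z$ has parameters $r\in\mathbb N$, $\xi\in[0,3/4]$ and $\rho\ge4$. With $c=\rho-1+\xi$, we require that

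$$\rho\ \text{ minimizes }\ \tfrac12z^2+\mu r\,\ell(z-c).\tag{2}$$

The minimum, $\frac12\rho^2+\mu r\xi^p$, is the *price* of the switch. The switch adds two kinds of functions to $\mathcal H$:

- **pullers:** $r$ copies of $z-c$;
- **blockers:** $M$ copies of $z-a$ for each centre $a$. The centres are $c-7/8$ and those of the numbers $1+\gamma,2+\gamma,\dots$ that are smaller than $c-7/8$.

Let $\chi(z)$ be the contribution of this variable to $\Phi$, including $\frac12z^2$.

**Lemma 4.3:** *At $z=0$ all functions of the switch have absolute value at least $1+\gamma$, and $\chi(0)=0$. At $z=\rho$ the pullers equal $1-\xi$, the blockers are at least $1+\gamma$, and $\chi(\rho)$ is the price. If $\chi(z)<\mu M\gamma^2$ and $z>2\gamma$, then $\chi(z)\ge\chi(\rho)+\frac12(z-\rho)^2$.*

*Proof.* Since $c\ge3$, the smallest centre is $1+\gamma$. Every centre satisfies $\rho-a\ge15/8-\xi\ge9/8$. This gives the first two statements.

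Consecutive centres are at most one apart. So every $z\in(2\gamma,c)$ is within $1-\gamma$ of a centre, and has $\chi(z)\ge\mu M\gamma^p\ge\mu M\gamma^2$. The hypotheses of the last statement thus force $z\ge c$. There $\chi$ is at least the function in (2), which is strongly convex with modulus one. $\square$

We use switches of two sizes.

The *small switch* has $r=\lceil4/\mu\rceil$ and $\rho=4$. We take $\xi=0$ if $p=1$, and $\xi=2/(\mu r)\le1/2$ if $p=2$. Condition (2) holds because the subdifferential at 4 is $[4-\mu r,4]$ in the first case, and the derivative is $4-2\mu r\xi=0$ in the second. The price $\beta$ of this switch lies in $[8,9]$.

The *large switch* has $r=k$, any $\xi\in[1/4,3/4]$, and $\rho=pK\xi^{p-1}\in[K/2,3K/2]$. Condition (2) follows by differentiation. Its price $\nu(\xi)$ is an increasing polynomial of degree $p$ on this interval, with

$$K^2/8\le\nu(1/4)\le K^2,\qquad\nu(3/4)-\nu(1/4)\ge K/2>11 .$$

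Let $t$ be the least integer with $t\beta\ge\nu(1/4)+1$. Then $K^2/72\le t\le K^2$, which gives the announced bounds. Moreover, $\nu$ takes every value in $[t\beta-1,t\beta+1]$. Thus one switch with $k$ pullers costs as much as order $k^2$ small ones. By bisection we can choose a rational $\xi$ that places $\nu=\nu(\xi)$ in any prescribed subinterval of positive length. Finally, put

$$Z=t\beta+2,\qquad M=\lfloor Z/(\mu\gamma^2)\rfloor+1 .$$

### 4.2. The auxiliary problem

The variables are $z=(s,v,q)$. The variable $s$ carries the large switch. Each $v_{ij}$, $(i,j)\in[t]\times[N]$, carries a small switch. Since $M=O(N^2)$ for fixed $k$ and $C^*$, we have $N\le|\mathcal H|\le c_0N^3$ with $c_0$ as announced. We impose

$$s+\sum_jv_{ij}-1\ge0\qquad(i\in[t]).\tag{3}$$

For Proposition 4.1 there are no variables $q$ and no other constraints, and we choose $\nu\in[t\beta-1,t\beta-\frac12]$.

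For Proposition 4.2 we put

$$\eta=\gamma^24^{-(D+3)},\qquad\varepsilon=\eta/m,\qquad\nu\in[t\beta+2\eta,\ t\beta+3\eta].$$

Each gate $a$ has a variable $q_a$, without a switch. Define $\lambda_a=q_a/\varepsilon$ for a gate and $\lambda_{(i,j)}=v_{ij}/4$ for an input. We add the constraints

$$\begin{aligned}
&s+\lambda_a-\lambda_{a'}\ge0,\quad s+\lambda_a-\lambda_{a''}\ge0&&\text{if }a=a'\vee a'',\\
&s+\lambda_a-\lambda_{a'}-\lambda_{a''}+1\ge0&&\text{if }a=a'\wedge a'',\\
&s-\lambda_a\ge0&&\text{if }a\text{ is the output.}
\end{aligned}\tag{4}$$

Monotone circuits have been encoded in a related way in the training of one ReLU, by Manurangsi and Reichman (2018) and by Myrisiotis (2027). The latter proves W[P]-completeness in the loss budget.

Let $z_\infty$ have $s=\rho$, the parameter of the large switch, and all other coordinates zero. Then $\Phi(z_\infty)=\nu$, and $g(z_\infty)\ge1$ for all $g\in\mathcal G$. For $\sigma\in[N]^t$, let $z_\sigma$ have $v_{i\sigma(i)}=4$ for all $i$, and all other coordinates zero. Then $\Phi(z_\sigma)=t\beta$, and $z_\sigma$ satisfies (3).

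**Lemma 4.4:** *If $z\in P$ and $\Phi(z)\le Z$, then one of the following holds:*

- **(A)** $\Phi(z)\ge\nu+\frac12\|z-z_\infty\|^2$;
- **(B)** $\Phi(z)\ge t\beta+\frac12\|z-z_\sigma\|^2$ *for some $\sigma$.*

*Proof.* Every variable contributes at least half its square to $\Phi$, and at most $Z<\mu M\gamma^2$. If $s>2\gamma$, Lemma 4.3 applied to $s$ gives (A). Otherwise, since $2\gamma(N+1)<1$, constraint (3) provides for each $i$ an index $\sigma(i)$ with $v_{i\sigma(i)}>2\gamma$. Lemma 4.3 applied to these $t$ variables gives (B). $\square$

### 4.3. From the auxiliary problem to a *TSVM*

Let $B$ be the least integer that is at least each of the following: $Z$, $|\mathcal H|$, $\mu$, $1/\gamma$, $1/\eta$ (when defined), and all of $\|\nabla g\|$, $|g(0)|$, $|h(0)|$ for $g\in\mathcal G$ and $h\in\mathcal H$. In particular $B\ge16$. Put $\delta=B^{-3}$ and take any $C\ge4\delta^{-6}$.

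To an affine function $h$ we associate the point $X(h)=\frac12(\delta h(0),\nabla h)$. The instance consists of:

- an unlabelled point $X(h)$ for each $h\in\mathcal H$;
- a point $X(1+g/B)$ with label $+1$ for each $g\in\mathcal G$;
- two *anchors*, $X(1)$ with label $+1$ and $X(-1)$ with label $-1$.

Every function used here has gradient of norm at most one and constant term of absolute value at most $B$. So all points lie in the unit ball. The number $B$ is polynomial in $k,N,m,C^*,1/C^*$ and $2^D$. This gives the stated bounds on $C$ and, since $D\le m$, on the construction time.

Write the weight vector of a classifier as $w=2(\theta/\delta,z)$. Then

$$f(X(h))=h(z)+(\theta-1)h(0)+b.\tag{5}$$

Minimizing $F$ is the same as minimizing

$$\Psi(f):=\frac{F(f)}4-\frac1{2\delta^2}=\frac{\theta^2-1}{2\delta^2}+\frac C4\sum_{i\in\mathcal L}\ell(y_if(x_i))+G,$$

where $G=\frac12\|z\|^2+\mu\sum_{h\in\mathcal H}\ell(|f(X(h))|)$. Let $f^z$ be the classifier with $\theta=1$ and $b=0$. If $z\in P$, then $f^z$ has no labelled loss and $\Psi(f^z)=\Phi(z)$. Hence $\Psi^*:=\min\Psi\le\min_P\Phi\le\nu$.

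**Lemma 4.5:** *For every optimal $f$ there is $z'\in P$ with $\Phi(z')\le\Psi^*+\delta^2$, such that $|f(X(h))-h(z')|\le\delta$ at every data point $X(h)$.*

*Proof.* Let $e\ge0$ be the largest labelled slack, and put $\tau=\theta-1+2e$. The anchors give $\theta-1+e\ge|b|$. So $e$, $|b|$ and $|\theta-1|$ are all at most $\tau$.

We have $(\theta^2-1)/2\ge\theta-1$ and $\delta^{-6}e^p\ge2e/\delta^2-\delta^2$. The second inequality follows from $\delta^{-4}\ge2$ if $p=1$, and from $(e/\delta^3-\delta)^2\ge0$ if $p=2$. Consequently

$$\tau/\delta^2+G\le\Psi^*+\delta^2\le Z.\tag{6}$$

In particular $\tau\le B\delta^2\le1$ and $\|z\|\le\sqrt{2Z}\le B$.

The function $1+g/B$ has constant term in $[0,2]$. By (5), $1+g(z)/B\ge1-e-3\tau$, so $g(z)\ge-4B\tau$. Every constraint in (3) and (4) has coefficient one on $s$. Increasing $s$ by $4B\tau$ therefore gives a point $z'\in P$. By (5), at every data point

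$$|f(X(h))-h(z')|\le(B+1)\tau+4B\tau\le6B\tau\le6B^2\delta^2\le\delta .$$

The function $\ell(|\cdot|)$ is 2-Lipschitz, so

$$\Phi(z')\le G+(4B^2\tau+8B^2\tau^2)+12\mu|\mathcal H|B\tau\le G+24B^3\tau\le G+\tau/\delta^2 .$$

Now (6) completes the proof. $\square$

Since $\Phi(z')\le\nu+\delta^2\le Z$, Lemma 4.4 applies to $z'$. Let $x^\circ$ be the point given by the pullers of the large switch.

**Lemma 4.6:** *If $z'$ satisfies (A), then $0<f(x^\circ)<1$. The unlabelled support vectors of $f$ are exactly the $k$ copies of $x^\circ$, and only the anchors can be labelled support vectors.*

*Proof.* Alternative (A) gives $\|z'-z_\infty\|\le\sqrt2\delta$. Hence $|f(X(h))-h(z_\infty)|\le3\delta<1/B\le\gamma$ at every data point. At $z_\infty$ the large pullers lie in $[1/4,3/4]$. All other functions of $\mathcal H$ have absolute value at least $1+\gamma$ there, and $1+g/B\ge1+1/B$. $\square$

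These $k$ points lie strictly inside the margin, so their number is the same if support vectors are defined by positive multipliers. We can now prove the two propositions. The midpoint argument below is in the spirit of the hiding sets of Kaibel and Weltge (2015).

*Proof of Proposition 4.1.* Here $\Phi(z')\le\nu+\delta^2<t\beta$, so (B) fails and (A) holds. Lemma 4.6 gives item 1. Moreover,

$$\Psi^*\ge\Phi(z')-\delta^2\ge\nu-\delta^2\ge t\beta-2 .$$

For item 2, note that every $z_\sigma$ lies in $P$. Suppose that a member $(S,H)$ of a certificate contains both $f^{z_\sigma}$ and $f^{z_{\sigma'}}$, with $\sigma\ne\sigma'$. Consider

$$\widetilde\Psi=\tfrac14\big(\tfrac12\|w\|^2+H\big)-1/(2\delta^2).$$

This function is at least $\Psi^*$ on $S$, and at most $t\beta$ at the two classifiers. On the segment between them it equals $\frac12\|z\|^2$ plus a convex function. Its value at the midpoint is therefore at most

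$$t\beta-\tfrac18\|z_\sigma-z_{\sigma'}\|^2\le t\beta-4<\Psi^*,$$

a contradiction. So the $N^t$ classifiers $f^{z_\sigma}$ need $N^t$ different members.

For item 3, if $|\mathcal R|<tN$ then the switch of some $v_{ij}$ has no point in $\mathcal R$. Take $\sigma$ with $\sigma(i)=j$, and obtain $z$ from $z_\sigma$ by lowering $v_{ij}$ to 1. Then $z\in P$. On $\mathcal L\cup\mathcal R$, the classifier $f^z$ has $\Psi$-value at most $(t-1)\beta+\frac12<\Psi^*$. $\square$

*Proof of Proposition 4.2.* Suppose that $\Gamma$ has no zero and that $z'$ satisfies (B) for some $\sigma$. Put $\Delta=\|z'-z_\sigma\|$. From $\Phi(z')\le\nu+\delta^2\le t\beta+4\eta$ we get $\Delta^2\le8\eta<4^{-(D+1)}$.

At $z'$ we have $s\le\Delta$. We claim that every input or gate $a$ of depth at most $d$ that is true under $\sigma$ satisfies

$$\lambda_a\ge1-(2^{d+1}-1)\Delta .$$

For an input this follows from $v_{i\sigma(i)}\ge4-\Delta$. For a gate, (4) and induction give $\lambda_a\ge1-2(2^d-1)\Delta-s$, which proves the claim. The output is true, so the last constraint of (4) gives $\Delta\ge1-(2^{D+1}-1)\Delta$. Thus $\Delta\ge2^{-(D+1)}$, a contradiction. Hence (A) holds, and Lemma 4.6 gives item 1.

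Now suppose that $\Gamma(\sigma)=0$. Modify $z_\sigma$ by setting $q_a=\varepsilon$ at the true gates. The result lies in $P$, so $\Psi^*\le t\beta+m\varepsilon^2/2\le t\beta+\eta$. Therefore $\Phi(z')<t\beta+2\eta\le\nu$, and (A) fails. So (B) holds for some $\sigma'$, and $\|z'-z_{\sigma'}\|\le2\sqrt\eta\le\gamma/4$.

It follows that $|f(X(h))-h(z_{\sigma'})|<\gamma$ for all $h\in\mathcal H$. By Lemma 4.3, $f(x^\circ)<0$, and only the pullers of the $t$ selected small switches can be unlabelled support vectors. There are $t\lceil4/\mu\rceil=t\lceil16/C^*\rceil$ of them. $\square$

## 5. Exact algorithms

### 5.1. Best-first branch and bound

No new method is needed to match Proposition 4.1. It is enough to use the *SVM* bounds of Chapelle et al. (2006) in best-first order. Number the unlabelled points $x_1,\dots,x_u$. A node of depth $j$ labels the first $j$ of them.

**Algorithm 1**

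1. Start with the empty labelling as the only open node.
2. Remove an open node $y$ with the least $V(y)$.
3. If $y$ is complete, return $f_y$. Otherwise open its two children and go to step 2.

**Proposition 5.1:** *Let $A=pC^*k(I)$, $\varphi=\min(1/2,C^*)/49$ and $Q=5(3A+2A^2)/\varphi+4$. Algorithm 1 returns a global optimum after removing at most $(u+1)^{Q+1}$ nodes.*

The proof uses only that the points lie in the unit ball, so this count holds for every kernel with diagonal at most one. For $C^*\ge1/2$ the exponent is $O(1+(C^*k(I))^2)$ with an absolute constant. It then matches Proposition 4.1 in $C^*$ as well as in $k$.

At a node $y$, the *default* label of the next point $x$ is $+1$ if $f_y(x)\ge0$, and $-1$ otherwise. Choosing the other label is a *deviation*. Counting deviations is the idea of limited discrepancy search (Harvey and Ginsberg, 1995). We need a mistake bound in the style of the perceptron bound (Novikoff, 1962). One deviation may be almost free, because $b$ is not regularized, but five cannot be.

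**Lemma 5.2:** *Along a downward path with five deviations, $V$ increases by more than $\varphi$.*

*Proof.* Suppose that the increase is at most $\varphi$. Index the objectives, minimizers and values along the path by depth. For depths $i\le j$ on the path, strong convexity of $J_i$ in $w$ gives

$$V_j\ge V_i+\tfrac12\|w_j-w_i\|^2+C^*\sum_{i<r\le j}\ell(y_rf_j(x_r)).$$

By the choice of $\varphi$,

$$\|w_j-w_i\|\le\tfrac17,\qquad y_rf_j(x_r)\ge\tfrac67\quad(i<r\le j).\tag{7}$$

Three of the deviations assign the same label, by symmetry $+1$. Let them occur at depths $r_1<r_2<r_3$. Put $g_n=f_{r_n-1}$ for $n=1,2,3$, and $g_4=f_{r_3}$. Then

$$g_n(x_{r_n})\le0,\qquad g_{n+1}(x_{r_n})\ge\tfrac67\qquad(n=1,2,3).\tag{8}$$

By (7) and (8), the offset $b$ grows by at least $5/7$ from $g_n$ to $g_{n+1}$. Hence $g_4-g_1\ge15/7-1/7=2$ on the unit ball.

Consider $g=(g_1+g_4)/4$. For a point $x$ with label $y$, let $a$ be the smaller of $yg_1(x)$ and $yg_4(x)$. The larger is at least $a+2$, so $yg(x)\ge(a+1)/2$. Therefore

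$$\ell(yg(x))\le\tfrac12\ell(a)\le\tfrac12\big(\ell(yg_1(x))+\ell(yg_4(x))\big).$$

Let $\bar w$ be the average of the weight vectors of $g_1$ and $g_4$, so that $g$ has weight vector $\bar w/2$. With $i=r_1-1$ we have $J_i(g_1)=V_i$ and $J_i(g_4)\le V_{r_3}\le V_i+\varphi$. Thus

$$V_i\le J_i(g)\le\tfrac12\big(J_i(g_1)+J_i(g_4)\big)-\tfrac38\|\bar w\|^2\le V_i+\tfrac\varphi2-\tfrac38\|\bar w\|^2 .$$

This gives $\|\bar w\|\le1/7$. By (7), the weight vector of $g_2$ has norm at most $2/7$, so $g_2$ varies by at most $4/7$ on the unit ball. But (8) gives $g_2(x_{r_1})-g_2(x_{r_2})\ge6/7$, a contradiction. $\square$

*Proof of Proposition 5.1.* Some open node is always a prefix of an optimal labelling. So every removed node has $V(y)\le F^*$, and the classifier returned satisfies $F(f_y)\le V(y)\le F^*$. By Lemma 5.2, a node with $\kappa$ deviations has

$$V(y)\ge V_0+\lfloor\kappa/5\rfloor\varphi.\tag{9}$$

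By Observation 2, every removed node therefore has at most $Q$ deviations. A node is determined by its depth and the positions of its deviations, which gives the count. $\square$

### 5.2. Complexity of *TSVM*

We now remove the restriction to branch and bound. Below, $T$ and $E$ denote computable nondecreasing integer functions, and $|I|^{O(1)}$ has degree independent of $k$. For exact algorithms, $k$ stands for $k(I)$.

**Theorem 5.3:** *Fix $p\in\{1,2\}$ and a rational $C^*>0$, and let $C$ and the dimension be part of the input. The following are equivalent.*

- **(a)** FPT = W[P].
- **(b)** *Some exact algorithm runs in time $T(k)|I|^{O(1)}$.*
- **(c)** *Some exact algorithm runs in time $T(k)u^{E(k)}|I|^{O(1)}$, with $E(k)=o(k^2)$.*
- **(d)** *Some promise algorithm runs in time $T(k)u^{E(k)}|I|^{O(1)}$, with $E(k)=o(k)$.*

*Statement (c) implies (a) even when $k$ counts all support vectors, labelled and unlabelled.*

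*Proof.* Clearly (b) implies (c) and (d).

**(a) implies (b).** Consider the following question, with parameter $\kappa$. Given $I$, a node $y$ and a rational threshold, is there a complete labelling that extends $y$, has at most $\kappa$ deviations in total, and has value at most the threshold? The positions of the deviations form a witness of $O(\kappa\log u)$ bits. It is checked by solving at most $u+1$ *SVMs*. The question is thus in W[P], and by (a) in FPT.

All values $V(y)$ are rationals of polynomial bit length. Binary search on the threshold, followed by a descent in the tree, therefore finds a best complete labelling $y^\kappa$ with at most $\kappa$ deviations. Do this for $\kappa=0,1,2,\dots$, and stop when

$$V(y^\kappa)\le V_0+\lfloor(\kappa+1)/5\rfloor\varphi .$$

By (9), no labelling with more deviations is then better, so $y^\kappa$ is optimal. For $\kappa=\lceil Q\rceil$ we have $V(y^\kappa)=F^*$, and Observation 2 shows that the test succeeds. Since $Q$ depends only on $k(I)$, this proves (b).

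**(c) implies (a).** Let a circuit of size $n$ and a weight $1\le\kappa\le n$ be given. The integer $t=t(k)$ of Section 4 is $\Theta(k^2)$. Hence we can compute, from $\kappa$ alone, an integer $k\ge100/C^*$ with

$$t\ge\kappa,\qquad t\ge3\kappa E(k+2).$$

Apply Lemma 2.1 and then Proposition 4.2. Since $N\le4n$, this takes time polynomial in $n$ and $k$. Moreover $u\le8c_0(2n)^{3\kappa/t}$, so

$$u^{E(k+2)}\le(8c_0)^{E(k+2)}\cdot2n.\tag{10}$$

Run the exact algorithm for the time it is allowed on instances with $k+2$ support vectors. By (10), this time is at most a computable function of $\kappa$ times a fixed polynomial in $n$. Answer "no" if it halts with $f(x^\circ)>0$, and "yes" otherwise.

If the selection circuit has no zero, the optimum has at most $k+2$ support vectors in total. The algorithm then halts in time with $f(x^\circ)>0$. If there is a zero, the algorithm either runs out of time or returns an optimum, which has $f(x^\circ)<0$. The answer is correct in both cases, so a W[P]-complete problem is in FPT.

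**(d) implies (a).** In both cases of Proposition 4.2, the promise holds with $k'=\max(k,t\lceil16/C^*\rceil)=\Theta(t)$. Choose $k\ge100/C^*$ with $t\ge\kappa$ and $t\ge3\kappa E(k')$. Then (10) holds with $k'$ in place of $k+2$. Run the promise algorithm with $k'$ and read the sign of $f(x^\circ)$. $\square$

The same reduction covers randomized exact algorithms whose *expected* time is as in (c). Stopping them at three times that bound gives fixed-parameter algorithms with error at most $1/3$ for all of W[P].

The weight $C$ used above can be exponentially large, although its bit length is polynomial. This can be avoided under a stronger assumption. At the other extreme, if $C^*$ is also allowed to grow, sparsity gives no polynomial bound at all.

**Corollary 5.4:** *Let $p\in\{1,2\}$.*

1. *Fix $C=C^*>0$, and let $k$ count unlabelled support vectors. If (c) or (d) holds for these instances, then* FPT = W[1].
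2. *Let both $C$ and $C^*$ be part of the input. If an exact algorithm takes polynomial time whenever the optimum has at most three support vectors, then* P = NP.

*Proof.* For item 1, start the reductions from the clique problem. By Lemma 2.1 we have $D=O(\log n)$, so the threshold for $C$ is polynomial in $n$ and $k$. Round it up to a multiple of $C^*$, and replace each labelled point by $C/C^*$ copies of weight $C^*$. The objective (1) and the number $u$ do not change.

For item 2, take a Boolean circuit with $n$ inputs, and put $k=1$, $N=2$ and $C^*=100n$. Then $t\ge n$. Negating the output and pushing negations to the inputs gives a selection circuit that has a zero exactly when the given circuit is satisfiable. Apply Proposition 4.2, and run the algorithm with its polynomial time limit as in the proof of Theorem 5.3. $\square$

## 6. Conclusions and Future Work

In this paper we have determined, up to constant factors in the exponent, what few unlabelled support vectors are worth for the exact solution of *TSVM* with fixed $C^*$ and unrestricted $C$. Convex certificates have worst-case size $u^{\Theta(k^2)}$, unconditionally. Unless FPT = W[P], the best exponent is $\Theta(k)$ for finding a promised sparse optimum, and $\Theta(k^2)$ for an algorithm that must always be right. Best-first branch and bound already attains the latter.

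Our lower bounds have limits. They use the linear kernel in growing dimension, and they do not apply when $C$, $C^*$ and the total number of support vectors are all bounded. They concern exact optimization and say nothing about relative error, since the labelled points dominate the objective in our instances. It remains open whether the quadratic exponent is also needed for the Gaussian kernel, and what its leading constant is.

## References

- K. Abrahamson, R. Downey, and M. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Annals of Pure and Applied Logic*, 73, 1995.
- J. Balcázar, Y. Dai, J. Tanaka, and O. Watanabe. Provably fast training algorithms for support vector machines. *Theory of Computing Systems*, 2008.
- K. Bennett and A. Demiriz. Semi-supervised support vector machines. In *Adv. in Neural Information Processing Systems*, 1998.
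- O. Chapelle, V. Sindhwani, and S. Keerthi. Branch and bound for semi-supervised support vector machines. In *Adv. in Neural Information Processing Systems*, 2006.
- J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 2006.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.
- G. Esposito and M. Martin. A randomized algorithm for the exact solution of Transductive Support Vector Machines. *Applied Artificial Intelligence*, preprint, 2014.
- J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
- B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: Structure and algorithms. *Discrete Applied Mathematics*, 156, 2008.
- W. Harvey and M. Ginsberg. Limited discrepancy search. In *IJCAI*, 1995.
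- V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154, 2015.
- Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. In *COLT*, 2012. arXiv:1107.1358.
- M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.
- M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
- P. Manurangsi and D. Reichman. The computational complexity of training ReLU(s). arXiv preprint, 2018.
- D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320, 2027.
- A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.
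- V. Piccialli, J. Schwiddessen, and A. M. Sudoso. Optimization meets machine learning: An exact algorithm for semi-supervised support vector machines. arXiv:2312.09789, 2023.
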